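# EDGEWORTH EXPANSIONS WITH AND WITHOUT SMOOTHING FOR ESTIMATORS OF EXCESS DISTRIBUTION FUNCTION AND OTHER FUNCTIONS OF COUNTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical estimator of the excess distribution function is a ratio of counts, and kernel smoothing is used to remove its discreteness. We study when discreteness invalidates the formal Edgeworth expansion to order $n^{-1}$.

Consider a smooth, asymptotically normal function of the mean of bounded $d$-dimensional lattice vectors, whose level surface has nonzero Gaussian curvature. We prove that the expansion is valid if the Diophantine exponent of the slope of this surface is less than $(d+1)/2$, and invalid if it is greater. For $d=2$ and $d=3$, the root mean square error of the expansion is $n^{-7/8+o(1)}$ and $n^{-7/6+o(1)}$ at almost every point of the surface. Two nonzero principal curvatures already give validity at almost every point. At such points the symmetric bootstrap and the Bartlett corrected multinomial likelihood ratio test with one degree of freedom have error $o(n^{-1})$, without smoothing.

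The ratio itself has no curvature. For its kernel version we find the critical bandwidth, when the estimand is irrational and the kernel is positive exactly on $(-1,1)$.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a distribution function $F$ with density $f$. For a threshold $u$ and $x>0$, the excess distribution function (EDF) is
$$H_u(x)=\frac{F(u+x)-F(u)}{1-F(u)}.$$
Its empirical estimator is discrete, and for this reason Shimokihara and Maesono (2018) proposed
$$\widehat H_u(x)=\frac{\widehat F(u+x)-\widehat F(u)}{1-\widehat F(u)},\qquad \widehat F(y)=\frac1n\sum_{i=1}^nK\Big(\frac{y-X_i}{h}\Big),$$
where $K$ is an integrated kernel. We let $h=0$ stand for the empirical estimator and put $0/0=0$. They obtained the asymptotic mean squared error, whose leading variance term does not depend on $h$.

Discreteness matters more for the sampling distribution, and so for tests and confidence intervals. The distribution of a single count has an oscillating term of order $n^{-1/2}$ (Esseen (1945), Brown et al. (2002)). Maesono et al. (2018) used kernel smoothing to obtain Edgeworth expansions for tests that would otherwise be discrete. We ask when smoothing is needed for this purpose, and how much.

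For smooth functions of means, Bhattacharya and Ghosh (1978) proved the formal expansion under Cramér's condition. Babu and Singh (1989), Bai and Rao (1991) and Wei et al. (2025) allow some components to be counts, but not all. For $U$-statistics, Bickel et al. (1986) obtained the $n^{-1/2}$ term under a non-lattice condition, but used Cramér's condition for the $n^{-1}$ term. Diophantine conditions have been used for sums of discrete variables by Booth et al. (1994), Decrouez and Hall (2013), Bobkov (2018) and Dolgopyat and Fernando (2023). For nonlinear functions of counts, Yarnold (1972) obtained an expansion containing a lattice point discrepancy. Frydenberg and Jensen (1989) found numerically that the Bartlett correction need not improve the order of the error for such data.

For $\alpha\in\mathbf R^s$, let $\mu(\alpha)$ be the supremum of the numbers $\nu$ such that
$$|\alpha-l/m|\le m^{-\nu}\quad\text{for infinitely many }(l,m)\in\mathbf Z^s\times\mathbf N.$$
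By Dirichlet's theorem $\mu(\alpha)\ge1+1/s$, and by the Borel–Cantelli lemma equality holds for almost every $\alpha$. Rational vectors have $\mu=\infty$, and we put $1/\infty=0$.

We begin with the EDF. For $0\le t\le1$, the event $\widehat H_u(x)\le t$ is the event $\sum_iZ_i(t)\le0$, where
$$Z_i(t)=K\Big(\frac{u+x-X_i}h\Big)-K\Big(\frac{u-X_i}h\Big)-t\Big\{1-K\Big(\frac{u-X_i}h\Big)\Big\}.$$
Approximate its probability by the classical Edgeworth series up to the term $n^{-J/2}$, $J\ge1$, using the exact cumulants of $Z_1(t)$ and no lattice correction. Let $\Delta_{n,J}$ be the supremum over $t$ of the absolute error.

**Theorem 1.1.** *Assume that $0<F(u)<F(u+x)<1$, that $f$ is continuous at $u$ and $u+x$, and that $f_*=f(u)+f(u+x)>0$. Let $K$ be a distribution function whose density is positive on $(-1,1)$ and zero elsewhere. Let $\theta=H_u(x)$ be irrational, let $nh/\log n\to b\in[0,\infty)$, and put*
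$$\rho=\frac12+\frac1{2\mu(\theta)}+2bf_*.$$
*Then*
$$\Delta_{n,J}\le n^{-\rho+o(1)}+O(n^{-(J+1)/2}).$$
*Also $\Delta_{n,J}\ge n^{-\rho-o(1)}$ along a subsequence, and along the whole sequence if $\mu(\theta)=2$.*

PROOF. The proof is in Section 3.

For almost every $\theta$, the error for the empirical estimator is therefore $n^{-3/4+o(1)}$. For such $\theta$, the expansion to order $n^{-1}$ is valid if $b>1/(8f_*)$ and invalid if $b<1/(8f_*)$.

Our main result shows that many other functions of counts need no smoothing. Let $Y_1,\dots,Y_n$ be independent and identically distributed on a finite subset of $\mathbf Z^d$ whose differences generate $\mathbf Z^d$. Their law $P_q$ is indexed by its mean $q$, which ranges over an open set. The point probabilities are positive and smooth in $q$, where smooth means $C^\infty$. Multinomial trials are the basic example.

Fix a parameter value $p$ and consider
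$$T_n=\sqrt n\,g(\bar Y,q,1/n).$$
Here $g$ is smooth near $(p,p,0)$, $g(q,q,0)=0$, and the asymptotic variance of $T_n$ under $P_q$ is one. This form covers Wald, score and signed likelihood ratio statistics for a scalar parameter of a multinomial model. The formal Edgeworth expansion is
$$\Psi_{n,q}(z)=\Phi(z)+n^{-1/2}\pi_1(z;q)\phi(z)+n^{-1}\pi_2(z;q)\phi(z).$$
It is obtained by integrating the two-term Edgeworth density of $\sqrt n(\bar Y-q)$ over $\{T_n\le z\}$ and dropping a Taylor remainder $O(n^{-3/2})$. It agrees with the expansion computed from approximate cumulants (Bhattacharya and Ghosh (1978)). The polynomial $\pi_1$ is even, $\pi_2$ is odd, and both are smooth in $q$. Put
$$R_{n,q}(z)=P_q(T_n\le z)-\Psi_{n,q}(z),\qquad \|R\|_\infty=\sup_z|R(z)|,\qquad \|R\|_2^2=\int R^2\phi\,dz.$$

After relabelling the coordinates, the level surface $\Sigma=\{y:g(y,p,0)=0\}$ is a graph $y_d=\Gamma_0(y_1,\dots,y_{d-1})$ near $p$. For $1\le s\le d-1$, write $y'=(y_1,\dots,y_s)$ and consider the following condition.

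**(C$_s$)** The Hessian of $\Gamma_0$ with respect to $y'$ is nonsingular at $p$.

We write $\alpha=-\partial\Gamma_0/\partial y'\in\mathbf R^s$ for the slope at $p$. Condition (C$_{d-1}$) says that $\Sigma$ has nonzero Gaussian curvature at $p$.

**Theorem 1.2.** *Assume* (C$_s$) *and put*
$$\kappa=\frac12+\frac{s+2}{4\mu(\alpha)}.$$

(1) *If $\mu(\alpha)<1+s/2$, there is $\delta>0$ such that, uniformly for $|q-p|\le n^{-1/2}\log n$,*
$$\|R_{n,q}\|_\infty=O(n^{-1-\delta}).$$

(2) *If $s=d-1$ and $\kappa<3/2$, then $\|R_{n,p}\|_2\ge n^{-\kappa-o(1)}$ along a subsequence. In particular, if $s=d-1$ and $\mu(\alpha)>1+s/2$, then $\|R_{n,p}\|_\infty$ is not $O(n^{-1})$.*

(3) *If $s=d-1$ and $d\in\{2,3\}$, then $\|R_{n,p}\|_2\le n^{-\kappa+o(1)}$. If in addition $\mu(\alpha)=1+1/s$, then*
$$\|R_{n,p}\|_2=n^{-7/8+o(1)}\quad(d=2),\qquad \|R_{n,p}\|_2=n^{-7/6+o(1)}\quad(d=3).$$

**Corollary 1.3.** *Let $\Sigma$ be a smooth hypersurface in the parameter set, with at least two nonzero principal curvatures at every point. For almost every $p\in\Sigma$ there is $\delta>0$ such that the following statements hold under $P_p$.*

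(1) *Every statistic $T_n$ as above with level surface $\Sigma$ satisfies $\|R_{n,p}\|_\infty=O(n^{-1-\delta})$.*

(2) *Let $0<\gamma<1$, and let $\hat z$ be the $\gamma$-quantile of $|T_n|$ computed with $q$ equal to the observed $\bar Y$. Then*
$$P_p(|T_n|\le\hat z)=\gamma+O(n^{-1-\delta}).$$

(3) *In the multinomial model, let $W$ be twice the log likelihood ratio for the hypothesis $q\in\Sigma$. Let $1+A(q)/n$ be its Bartlett factor, with $A$ extended smoothly off $\Sigma$. Then*
$$\sup_w\Big|P_p\Big(\frac{W}{1+A(\bar Y)/n}\le w\Big)-P(\chi_1^2\le w)\Big|=O(n^{-1-\delta}).$$

PROOF. Both results are proved in Section 3.

The proof of Theorem 1.2 starts from Poisson summation and stationary phase, as in the lattice point problem (Hlawka (1950)). Resonant frequencies were studied through a rescaled lattice by Dolgopyat and Fayad (2014) and Dolgopyat and Fernando (2023), and we use the same idea. With two curvatures, absolute bounds on the frequencies give only $n^{-1+o(1)}$. We pass this order by finding cancellation along arithmetic progressions of frequencies.

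## 2. Examples

**Comparison of two thresholds.** Let $u<u+x<v$ and consider the hypothesis $H_u(x)=H_v(x)$, a form of lack of memory. Let $Y_i$ consist of the indicators that $X_i$ exceeds $u$, $u+x$, $v$ and $v+x$, and assume that all five cells have positive probability. The null surface is $y_4=y_2y_3/y_1$, and its Hessian in $(y_2,y_3)$ is nonsingular. Theorem 1.2(1) applies whenever $\mu(p_2/p_1,p_3/p_1)<2$. So for almost every null distribution the studentized difference of two empirical EDFs has a valid expansion to order $n^{-1}$, although neither EDF has one.

**Life tables.** Divide $(u,u+x]$ into two intervals and allow independent withdrawals between them. Let $y_1,y_3$ be the proportions entering the two intervals and $y_2,y_4$ the proportions surviving them. The product-limit estimator of $1-H_u(x)$ is $y_2y_4/(y_1y_3)$. Its level surfaces $y_4=cy_1y_3/y_2$ have nonsingular Hessian in $(y_1,y_3)$. Corollary 1.3 applies when all cells, including withdrawal, have positive probability.

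**The $2\times2$ table.** Under multinomial sampling, let $y_1$ and $y_2$ be the proportions in the first row and the first column, and $y_3$ the proportion in their common cell. Independence is the surface $y_3=y_1y_2$. The expansion for the signed Pearson or likelihood ratio statistic is valid if $\mu(p_1,p_2)<2$ and invalid if $\mu(p_1,p_2)>2$. The Bartlett corrected test of Williams (1976) thus has level error $o(n^{-1})$ for almost all marginal probabilities.

For two independent binomial samples of size $n$ and an odds ratio different from one, we have $d=2$ and (C$_1$). The typical error $n^{-7/8+o(1)}$ then exceeds the $n^{-1}$ term.

**Limits of the results.** The last example shows that one curvature is not enough in Corollary 1.3. No number of curvatures guarantees a third term. Indeed, for $g$ proportional to $|y|^2-|q|^2$ with $q\ne0$, the statistic takes $O(n^{3/2})$ values in $[-1,1]$, so it has an atom of size at least $cn^{-3/2}$.

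The expansion is not uniform over a surface with nonzero Gaussian curvature, since rational slopes are dense on it. The exponent $\delta$ given by our proof is small. We do not decide the boundary case $\mu(\alpha)=(d+1)/2$, or treat tests with several degrees of freedom.

## 3. Appendix

Put $\varepsilon=n^{-1/2}$ and $e(t)=\exp(2\pi it)$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. We fix an arbitrarily small $\eta>0$ and write $U\preceq V$ if $U=O(n^{C\eta}V)$ for some $C$ independent of $\eta$.

For $\alpha\in\mathbf R^s$ put $\mu=\mu(\alpha)$, and define a norm on $\mathbf R^s\times\mathbf R$ by
$$|(l,m)|_*=\max\{|m|,\ |l-m\alpha|/\varepsilon\}.$$
Let $\lambda_1\le\dots\le\lambda_{s+1}$ be the successive minima of $\mathbf Z^{s+1}$ in this norm.

**LEMMA 3.1.** (1) *We have*
$$\prod_i\lambda_i\asymp\varepsilon^{-s},\qquad \lambda_{s+1}=O(1/\varepsilon),\qquad \lambda_1\ge n^{1/(2\mu)-o(1)}.$$
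*There are $O(\prod_i\max\{1,r/\lambda_i\})$ lattice points of norm at most $r$. The lattice has a fundamental parallelepiped of diameter $O(\lambda_{s+1})$.*

(2) *If $r/\lambda_{s+1}\to\infty$, then for large $n$ there is a lattice point with $m_0\sim r$ and $|l_0/m_0-\alpha|\le\varepsilon$.*

(3) *Let $1<\nu<\mu$. Along a subsequence there are lattice points with $m_0\sim n^{1/(2\nu)}$ and $|l_0/m_0-\alpha|\le\varepsilon$. If $\mu=1+1/s$, they exist for all large $n$.*

PROOF. (1) The unit ball has volume of order $\varepsilon^s$. The product formula and the parallelepiped come from Minkowski's second theorem and a reduced basis (Cassels (1959)). The counting bound is in Betke et al. (1993). The standard basis vectors have norm $O(1/\varepsilon)$.

Always $\lambda_1\ge1$. If $\mu<\nu<\infty$, then $|l-m\alpha|\ge c|m|^{1-\nu}$ for $m\ne0$. A nonzero lattice point of norm $r<1/\varepsilon$ has $m\neq0$, so $\varepsilon r\ge cr^{1-\nu}$. This gives the bound on $\lambda_1$.

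(2) Take a lattice point within distance $O(\lambda_{s+1})$ of $r(\alpha,1)$.

(3) Take pairs with $|\alpha-l_0/m_0|\le m_0^{-\nu}$ and put $n=\lfloor m_0^{2\nu}\rfloor$. If $\mu=1+1/s$, then $\lambda_{s+1}\le C\varepsilon^{-s}\lambda_1^{-s}\le n^{1/(2\mu)+o(1)}$, and (2) applies. ∎

In the next two lemmas we assume (C$_s$), and all bounds are uniform for $|q-p|\le\varepsilon\log n$. Changing the sign of the last coordinate if necessary, we assume $\partial g/\partial y_d>0$. A tilde denotes the first $d-1$ coordinates.

Let $y_d=\Gamma(\tilde y,t)$ solve $g(y,q,1/n)=t$ near $p$. We suppress its dependence on $q$ and $n$. Its derivatives are uniformly bounded, and $\partial_t\Gamma\ge c>0$.

A *weight* is a real function $w(\xi,z)$, $\xi\in\mathbf R^{d-1}$, which vanishes for $|\xi|>c_0/\varepsilon$ and whose derivatives of each order are $O(\exp(-c|\xi|^2))$, uniformly for $|z|\le\log n$. Here $c_0$ is a small constant. Let $B_j$ be the periodic Bernoulli functions, with $B_1(t)=t-\lfloor t\rfloor-1/2$. Put $\xi_k=\varepsilon(k-n\tilde q)$.

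**LEMMA 3.2.** *For $|z|>\log n$, $R_{n,q}(z)$ is negligible. There are weights $w_1,w_2$ such that, for $|z|\le\log n$,*
$$R_{n,q}(z)=\sum_{j=1}^2\varepsilon^j\sum_{k\in\mathbf Z^{d-1}}\varepsilon^{d-1}w_j(\xi_k,z)\,B_j\big(n\Gamma(k/n,\varepsilon z)\big)+O(\varepsilon^3).\tag{1}$$
*On each bounded set, $-w_1$ is bounded below by a positive constant for large $n$.*

PROOF. The first claim follows from Hoeffding's inequality.

Let $\phi_n$ be the two-term Edgeworth density of $\sqrt n(\bar Y-q)$. The local expansion for lattice vectors (Bhattacharya and Ranga Rao (1976), Theorem 22.1) gives
$$\sum_{k\in\mathbf Z^d}\big|P_q(n\bar Y=k)-\varepsilon^d\phi_n(\varepsilon(k-nq))\big|=O(\varepsilon^3).$$
This is uniform in $q$, because the support is fixed and the point probabilities are bounded below. Multiply $\phi_n$ by a cutoff $\chi(\varepsilon\,\cdot)$, where $\chi$ is smooth, has small support and equals one near zero. The change is negligible, and we keep the notation $\phi_n$.

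In standardized coordinates $(\xi,\xi_d)$, the event $T_n\le z$ is
$$\xi_d\le G(\xi,z)=\{\Gamma(\tilde q+\varepsilon\xi,\varepsilon z)-q_d\}/\varepsilon.$$
All derivatives of $G$ of positive order are bounded. Sum over the last coordinate by the Euler–Maclaurin formula
$$\sum_{k\le y}V(k)=\int_{-\infty}^yV-B_1(y)V(y)+\tfrac12B_2(y)V'(y)+O\Big(\int|V'''|\Big).$$
The boundary terms give the sums in (1), with $w_1=-\phi_n(\xi,G)$ and $w_2=\frac12\partial_d\phi_n(\xi,G)$. The remainders add up to $O(\varepsilon^3)$.

The integral term is a weight. By Poisson summation, its Riemann sum over $\xi_k$ differs negligibly from its integral, which is $\Psi_{n,q}(z)+O(\varepsilon^3)$. ∎

Split $k=(k',k'')$ and $\xi=(\xi',\xi'')$, where $k'\in\mathbf Z^s$. The terms with $|\xi''|>\log n$ are negligible. Fix any other $k''$ and suppress it. For a weight $w$ define
$$W_m(z)=\sum_{k'\in\mathbf Z^s}\varepsilon^sw(\xi'_k,z)\,e\big(mn\Gamma(k'/n,\varepsilon z)\big).$$
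For $\beta$ near $\alpha$, let $y(\beta,t)$ solve $\nabla\Gamma(y,t)=-\beta$, where derivatives are taken in $y'$. Put
$$L(\beta,t)=\Gamma(y(\beta,t),t)+\beta\cdot y(\beta,t).$$
The derivatives of $L$ are bounded, and $\partial_tL=\partial_t\Gamma\ge c$. For $|\beta-\alpha|\le\varepsilon n^\eta$ and $|z|\le\log n$,
$$\nabla_\beta^2L(\beta,\varepsilon z)=-(\nabla^2\Gamma)^{-1}=Q+O(\varepsilon n^\eta),\tag{2}$$
where $Q$ is a fixed nonsingular symmetric matrix.

**LEMMA 3.3.** *For $1\le m\le n$ and $|z|\le\log n$, up to a negligible error,*
$$W_m(z)=m^{-s/2}\sum_{l:\,|l/m-\alpha|\le\varepsilon n^\eta}\Big\{a(l/m,z)\,e\big(nmL(l/m,\varepsilon z)\big)+O(1/m)\Big\}.$$
*Here, for a constant $\omega_0$ of modulus one and $y=y(\beta,\varepsilon z)$,*
$$a(\beta,z)=\omega_0\,|\det\nabla^2\Gamma(y,\varepsilon z)|^{-1/2}\,w\big((y-q')/\varepsilon,z\big).$$
*The function $a$ and its $z$-derivatives are bounded, and $\nabla_\beta a=O(1/\varepsilon)$.*

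PROOF. Poisson summation gives
$$W_m=\sum_{l\in\mathbf Z^s}\int w(\xi',z)\,e\big(m\varphi_{l/m}(\xi')\big)\,d\xi',\qquad \varphi_\beta(\xi')=n\{\Gamma(q'+\varepsilon\xi',\varepsilon z)+\beta\cdot(q'+\varepsilon\xi')\}.$$
The derivatives of $\varphi_\beta$ of order at least two are bounded. Its Hessian is uniformly close to a fixed nonsingular matrix, and
$$\nabla\varphi_\beta=(\beta-\alpha)/\varepsilon+O(|\xi'|+\log n).$$

Use a smooth partition of unity on unit cubes. If on a cube a phase has gradient of size at least $U\ge1$ and higher derivatives $O(U)$, integration by parts gains a factor $O(U^{-C})$ for every $C$ (Hörmander (1983), Theorem 7.7.1).

First let $|l/m-\alpha|>\varepsilon n^\eta$. On the cubes with $|\xi'|\le n^{\eta/2}$ we can take $U=\sqrt n|l-m\alpha|/2\ge n^\eta/2$. The same holds on all cubes if $|l|\ge C_1m$, for a large constant $C_1$. Only polynomially many $l$ remain, and the weight is negligible on their remaining cubes. So the total over all these $l$ is negligible.

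For the other $l$ there is one critical point, $\xi'=(y-q')/\varepsilon$, and $|\nabla\varphi_\beta|$ is comparable to the distance from it. The critical value is $nL$. On the cubes near this point, stationary phase (Hörmander (1983), Theorem 7.7.5) gives the stated main term with error $O(m^{-s/2-1})$. The other cubes contribute $O(m^{-C})$. The bounds on $a$ follow by differentiation. ∎

**Proof of Theorem 1.1.**

We have $EZ_1(t)=(1-F(u))(\theta-t)+O(h)$. The variables $Z_i(t)$ are bounded, and their variance is bounded below. By Hoeffding's inequality the error is negligible unless $|t-\theta|\le\varepsilon\log n$, which we now assume.

Put $\psi(\lambda)=Ee(\lambda Z_1(t))$. Esseen's smoothing inequality and the expansion of $\psi^n$ near zero (Petrov (1975), Chapters V and VI) bound the error by
$$O(n^{-(J+1)/2})+C\int_c^{n^J}|\psi(\lambda)|^n\frac{d\lambda}\lambda.\tag{3}$$

Let $\langle\cdot\rangle$ denote the distance to the nearest integer. Outside the windows $|X_1-u|<h$ and $|X_1-u-x|<h$, the variable $Z_1(t)$ takes the values $0$, $1-t$ and $-t$, with probabilities bounded below. The windows have total probability $\pi_n=h(2f_*+o(1))$. Hence
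$$|\psi(\lambda)|\le1-\pi_n-c\{\langle\lambda\rangle^2+\langle\lambda t\rangle^2\}+|I_n(\lambda)|,$$
where $I_n$ is the contribution of the windows and $|I_n|\le\pi_n$.

If $U$ is uniform on $(-1,1)$, then $K(U)$ is absolutely continuous. So the continuity of $f$ and the Riemann–Lebesgue lemma give $I_n(\lambda)=h\cdot o(1)$ as $n,\lambda\to\infty$, uniformly in our range of $t$.

Call an integer $m\ge0$ *resonant* if $\langle mt\rangle\le\varepsilon\log n$. Since $\langle mt\rangle\le\langle\lambda t\rangle+|\lambda-m|$, only the intervals $|\lambda-m|\le1/2$ with resonant $m\ge1$ contribute more than a negligible amount to (3).

If two resonant integers differ by $j\geq1$, then $\langle j\theta\rangle\le3j\varepsilon\log n$. As $\theta$ is irrational, the least such $j$ tends to infinity. It is also at least $n^{1/(2\mu(\theta))-o(1)}$. Because $0$ is resonant, the positive resonant integers tend to infinity, and the sum of their reciprocals up to $2n^J$ is at most $n^{-1/(2\mu(\theta))+o(1)}$.

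Each of them contributes at most $C\varepsilon m^{-1}n^{-2bf_*+o(1)}$ to (3). This proves the upper bound.

For the lower bound, take $(l_0,m_0)$ from Lemma 3.1(3) with $\alpha=\theta$. Both windows are empty with probability $(1-\pi_n)^n=n^{-2bf_*+o(1)}$. Given this event, $\widehat H_u(x)$ is a ratio of two counts from a trinomial sample, with mean vector $n(1-F(u))(\theta,1)+O(\log n)$.

At least $c\sqrt n/m_0$ integer multiples of $(l_0,m_0)$ lie within $O(\sqrt n)$ of this mean. By Stirling's formula, each has conditional probability at least $c/n$. Thus $\widehat H_u(x)$ has an atom at $l_0/m_0$ of size at least
$$n^{-1/2-1/(2\nu)-2bf_*-o(1)}.$$
The Edgeworth approximation is continuous in $t$, so $\Delta_{n,J}$ is at least half of this. Finally let $\nu\uparrow\mu(\theta)$. ∎

**Proof of Theorem 1.2.**

*Reduction to blocks.* Let $1\le M\le n$. By Vaaler (1985), there are trigonometric polynomials $B^-\le B_1\le B^+$ of degree at most $M$ with constant terms $O(1/M)$. Their coefficients $c_m$ are such that $mc_m$ is bounded and has bounded total variation on $1\le m\le M$, uniformly in $M$. The Fourier series of $B_2$ cut off at $M$ has the same property and has error $O(1/M)$.

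Choose a weight $w_0\ge|w_1|$. In (1) use
$$\Big|\sum w_1B_1\Big|\le\Big|\sum w_1B^-\Big|+\sum w_0(B^+-B^-).$$
The weights are real, so negative frequencies give complex conjugates of positive ones. For $D=1,2,4,\dots$ put
$$\mathcal B_D=\{(l,m)\in\mathbf Z^{s+1}:D\le m<2D,\ m\le M,\ |l-m\alpha|\le\varepsilon n^\eta m\},$$
$$S_D(z)=\sum_{(l,m)\in\mathcal B_D}c_mm^{-s/2}a(l/m,z)\,e\big(nmL(l/m,\varepsilon z)\big).$$
For either norm, restricted to $|z|\le\log n$, Lemmas 3.2 and 3.3 give
$$\|R_{n,q}\|\preceq\varepsilon^3+\frac\varepsilon M+\varepsilon\max\big\{\|S_D\|+D^{-2-s/2}\,\#\mathcal B_D\big\}.\tag{4}$$
The maximum is over $D$, $k''$ and the three choices of weight and coefficients.

Put $r=2Dn^\eta$. The block is empty if $r<\lambda_1$. Otherwise Lemma 3.1 shows that the expression in braces is $\preceq E(r)$, where
$$E(r)=r^{-1-s/2}\prod_i\max\{1,r/\lambda_i\}.$$
We have
$$E(\lambda_1)=\lambda_1^{-1-s/2}\preceq n^{1/2-\kappa},\qquad E(r)\asymp\varepsilon^sr^{s/2}\quad(r\ge1/\varepsilon).\tag{5}$$

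*Part (1) for $s\ge3$.* The hypothesis says that $\kappa>1$, and it forces $s\ge2$. For $s\ge3$ take $M=n^{s/(s+2)}$. Since $\log E$ is convex in $\log r$, its maximum over $\lambda_1\le r\le2Mn^\eta$ is at an endpoint. By (4) and (5),
$$\|R_{n,q}\|_\infty\preceq n^{-\kappa}+n^{-1/2-s/(s+2)}.$$
Both exponents are less than $-1$.

*Part (1) for $s=2$.* Now $\tau=1/\mu-1/2>0$. Lemma 3.1 gives
$$\lambda_1^2\ge n^{1/2+\tau-o(1)},\qquad \lambda_3\le n^{1/2-\tau+o(1)},\qquad E(r)\le\lambda_1^{-2}+Cr/n\quad(r\ge\lambda_1).$$
Fix an integer $j\ge4$ with $1/(2j-2)<\tau$. Put
$$N=n^{1/(2j-2)},\qquad \sigma=1/(2^j-2),$$
so that $N^{j-1}=\sqrt n$. Let $\delta<\tau$ be small in terms of $j$, let $\eta$ be small in terms of $\delta$, and take $M=n^{1/2+\delta}$.

Blocks with $D\le n^{1/2-\delta}$ have $E(r)\preceq n^{-1/2-\delta}$. For the other blocks, $D=n^{1/2+O(\delta)}$ and $\#\mathcal B_D\preceq D^3/n$. The second term in the braces of (4) is then $\preceq1/n$. It remains to find cancellation in $S_D$.

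By Lemma 3.1(2) there is a lattice point $v_0=(l_0,m_0)$ with $m_0\sim\sqrt n/N$ such that $\beta_0=l_0/m_0$ satisfies $|\beta_0-\alpha|\le\varepsilon$. Put $P=D/m_0=Nn^{O(\delta)}$, and divide $\mathbf Z^3$ into cosets of $\mathbf Zv_0$.

By convexity, each coset meets $\mathcal B_D$ in a progression of $O(P)$ points. A coset which meets $\mathcal B_D$ has at least $cP$ points of norm at most $3Dn^\eta$. So the number of these cosets is $\preceq D^3/(nP)$.

On a coset the vector $\zeta=l-m\beta_0$ is constant, and $|\zeta|=O(\varepsilon Dn^\eta)$. The phase is
$$V(m)=nmL(\beta_0+\zeta/m,\varepsilon z),\qquad\text{with}\qquad V''(m)=nm^{-3}\zeta^\top(\nabla^2_\beta L)\zeta.$$
Further differentiation and (2) give
$$V^{(j)}(m)=(-1)^j\frac{j!}2\,nm^{-j-1}\big\{\zeta^\top Q\zeta+O(\varepsilon n^\eta|\zeta|^2)\big\}.\tag{6}$$

Call the coset *bad* if $|\zeta^\top Q\zeta|\le(\varepsilon D)^2N^{-1/2}$. As $Q$ is a nonsingular $2\times2$ matrix, $\zeta$ then lies within $C\varepsilon DN^{-1/4}$ of one of at most two fixed lines. In the coordinates $(\zeta,m)$, the points of $\mathcal B_D$ in bad cosets lie in two boxes with sides of orders
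$$\varepsilon DN^{-1/4},\qquad \varepsilon Dn^\eta,\qquad D.$$
Attach to each point the parallelepiped of Lemma 3.1, which has volume one. Since $\lambda_3\le DN^{-1/4}$, this enlarges the boxes only by a constant factor. Hence the number of these points is $\preceq N^{-1/4}D^3/n$.

On any other coset the error term in (6) is of smaller order than the main term. The $j$th derivative of the phase with respect to the index of the progression therefore has exact order
$$\Lambda=\frac{|\zeta^\top Q\zeta|}{(\varepsilon D)^2}\cdot\frac D{P^j},\qquad N^{-3/2}n^{-O(\delta)}\le\Lambda\le N^{-1}n^{O(\delta)}.$$
Van der Corput's theorem (Titchmarsh (1986), Theorem 5.13) bounds an exponential sum of length $O(P)$ with such a phase by
$$O\big(P\Lambda^\sigma+P^{1-2^{2-j}}\Lambda^{-\sigma}\big).$$
Since $2^{2-j}\ge3\sigma$, this is at most $PN^{-\sigma}n^{O(\delta)}$.

Along the progression, $l/m$ moves monotonically on a segment of length $\preceq\varepsilon$. So the amplitude $c_mm^{-1}a(l/m,z)$ has supremum and total variation $\preceq D^{-2}$. Summing by parts and adding all cosets, good and bad, we get
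$$\|S_D\|_\infty\le\frac Dn\,N^{-\sigma}n^{O(\delta)}\le n^{-1/2-\delta}$$
when $\delta$ is small enough. Now (4) gives $\|R_{n,q}\|_\infty=O(n^{-1-\delta/2})$, which proves part (1).

*Part (2).* Let $q=p$ and $s=d-1$. Take $(l_0,m_0)$ from Lemma 3.1(3), and choose $\eta$ so small that $m_0\varepsilon n^\eta\to0$. Put $V_0(z)=nm_0L(l_0/m_0,\varepsilon z)$. Let $\omega$ be a smooth probability density supported in $[-1,1]$, and integrate (1) against $\omega(z)e(-V_0(z))$.

The terms with $|\xi_k|>\log n$ are negligible. In the others, expand $B_1$ and $B_2$ in their boundedly convergent Fourier series. The $m$th term has phase $mn\Gamma(k/n,\varepsilon z)-V_0(z)$, whose derivative is
$$\sqrt n\,\{(m-m_0)\partial_t\Gamma+O(m_0\varepsilon\log n)\}.$$
For $m\ne m_0$ this has size at least $c\sqrt n|m-m_0|$, while the higher derivatives are $O(|m|+m_0)$. Integration by parts shows that the sum of all these terms is negligible.

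For $m=m_0$, only $l=l_0$ occurs in Lemma 3.3. The amplitude belonging to $w_1$ has constant argument on $[-1,1]$, and its modulus is bounded below there by Lemma 3.2. The Fourier coefficient of $B_1$ has modulus $1/(2\pi m_0)$, and the term from $B_2$ is of smaller order. Since $m_0\to\infty$, the Cauchy–Schwarz inequality gives
$$\|R_{n,p}\|_2\ge c\,\varepsilon m_0^{-1-s/2}-C\varepsilon^3\ge c'n^{-1/2-(s+2)/(4\nu)}-Cn^{-3/2}.\tag{7}$$
Letting $\nu\uparrow\mu$ proves part (2).

*Part (3).* If $\mu=1+1/s$, then (7) holds for all large $n$, and $\kappa$ equals $7/8$ or $7/6$. So only the upper bound remains. Take $M=n^{3/8}$ if $s=1$ and $M=n^{2/3}$ if $s=2$. Then $\varepsilon/M\le n^{-\kappa}$.

For a nonempty block, $\#\mathcal B_D=O((r/\lambda_1)^{s+1})$. As $s\le2$, the second term in the braces of (4) is $\preceq\lambda_1^{-2-s/2}\preceq n^{1/2-\kappa}$.

For $v=(l,m)$ put $G_v(t)=mL(l/m,t)$ and $\ell(v)=G_v'(0)$. The $t$-derivatives of $G_v$ are Lipschitz in $v$. In the coordinates $(l-m\alpha,m)$ we have $\partial\ell/\partial m\ge c$. Thus, for $v,v'\in\mathcal B_D$,
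$$|v-v'|\le C\{|\ell(v)-\ell(v')|+\varepsilon Dn^\eta\}.\tag{8}$$

Expand $\|S_D\|_2^2$ as a sum over pairs $v,v'$. The phase $n(G_v-G_{v'})(\varepsilon z)$ has derivative
$$\sqrt n\,\{\ell(v)-\ell(v')+O(\varepsilon|v-v'|\log n)\}$$
and higher derivatives $O(|v-v'|)$. Suppose that $|\ell(v)-\ell(v')|\ge1$. Then (8) and $D\le n^{2/3}$ show that the derivative has size at least $\sqrt n|\ell(v)-\ell(v')|/2$. These pairs are negligible after integration by parts. The boundary terms at $|z|=\log n$ are negligible because of the factor $\phi$.

Now fix $v$ and count the $v'$ with $|\ell(v)-\ell(v')|<1$. If $D\le1/\varepsilon$, their number is $\preceq1$ by (8). Hence
$$\|S_D\|_2^2\preceq D^{-s-2}(r/\lambda_1)^{s+1}\preceq\lambda_1^{-s-2}\preceq n^{1-2\kappa}.$$

If $D>1/\varepsilon$, then $s=2$. The unit cubes centered at these $v'$ lie in a set where $|l-m\alpha|\preceq\varepsilon D$ and $\ell$ varies by $O(1)$. That set has volume $\preceq(\varepsilon D)^2$. Hence
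$$\|S_D\|_2^2\preceq D^{-4}\cdot\varepsilon^2D^3\cdot(\varepsilon D)^2=\varepsilon^4D\le n^{-4/3}\le n^{1-2\kappa}.$$
Substituting in (4) proves part (3), since $\eta$ is arbitrary. ∎

**Proof of Corollary 1.3.**

(1) A symmetric matrix of rank $s$ has a nonsingular principal submatrix of order $s$. So $\Sigma$ is covered by countably many relatively open sets, on each of which (C$_s$) holds for one ordering of the coordinates and one $s\ge2$. On such a set the map $p\mapsto\alpha$ is a submersion. Hence $\mu(\alpha)=1+1/s<1+s/2$ almost everywhere, and Theorem 1.2(1) applies.

(2) Uniformly for $z\ge0$ and $|q-p|\le\varepsilon\log n$, Theorem 1.2(1) and the smoothness of $\pi_2$ give
$$P_q(|T_n|\le z)=U_n(z)+O(n^{-1-\delta}),\qquad U_n(z)=2\Phi(z)-1+\frac2n\pi_2(z;p)\phi(z).\tag{9}$$
Choose nonrandom $z_\pm$ with $U_n(z_\pm)=\gamma\pm Cn^{-1-\delta}$, where $C$ is large. Outside an event of negligible probability, $|\bar Y-p|\le\varepsilon\log n$, and then $z_-\le\hat z\le z_+$. Applying (9) with $q=p$ at $z_\pm$ proves the claim.

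(3) Near $p$, $W/(2n)$ is the least Kullback–Leibler divergence from $\bar Y$ to $\Sigma$. This is a smooth function which vanishes to exactly second order across $\Sigma$, so its signed square root is smooth. Embedding $\Sigma$ in a smooth family of level surfaces, we get $W=T_n^2$ with $T_n$ of the required form.

Lawley's (1956) calculation of the approximate cumulants is algebraic and does not use continuity of the data. It gives $2\pi_2(z;p)=-A(p)z$. Therefore
$$U_n\big(z\sqrt{1+A(p)/n}\big)=2\Phi(z)-1+O(n^{-2})$$
uniformly in $z\ge0$. Finally, $A(\bar Y)-A(p)=O(\varepsilon\log n)$ outside an event of negligible probability. By (9), replacing $A(p)$ with $A(\bar Y)$ changes the probability by $O(n^{-1-\delta})$. ∎
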